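# A Two-Token Proof That Balanced Partitions Are Optimal for One-Shot LLM Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) can be watermarked without changing its output distribution by coupling each token's bin, in a random partition of the vocabulary, with a secret symbol. The main theorem of Tsur, Long, Verdun, Hsu, Permuter and Calmon (2025) states that uniformly random balanced partitions maximize the worst-case detection probability under a min-entropy constraint, and gives that probability in closed form. We give a short, self-contained proof. It applies the identity $|a|+|b|=\max\{|a+b|,|a-b|\}$ twice to a pair of tokens, once to find the best partition and once to find the worst token distribution. One argument covers every number of bins and every entropy level, whereas the original proof verifies the optimality of balanced bins only for two bins and low entropy. The same identity also sharpens the known bound on the cost of assigning tokens to bins independently.

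## 1 Introduction

An LLM produces text by repeatedly sampling a token from a distribution $Q$ over a vocabulary of size $m$. A watermark makes this token depend on side information $S$, so that a detector who holds $S$ can recognize the text without knowing $Q$. The *correlated channel* (CC) watermark of Tsur et al. [1] takes $S$ uniform on $k$ symbols and splits the vocabulary at random into $k$ bins. It has two stages:

1. *Generation:* The token is drawn so that it lies in bin $S$ as often as possible while keeping the marginal distribution $Q$.
2. *Detection:* The token is declared watermarked if it lies in bin $S$.

The designer chooses the law of the partition, and an adversary then chooses $Q$ subject to $\|Q\|_\infty\le\lambda$. The main theorem of [1], Theorem 3 there, solves this max-min problem. The purpose of this paper is to simplify its proof.

### 1.1 Main Contributions

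The proof in [1] symmetrizes an optimal partition law, decomposes it into permutation classes, passes to a vertex of the adversary's polytope, and reduces to a single class. It then selects the best class by enumerating how the heavy tokens can share bins. That comparison is carried out for $k=2$ with $\lambda\ge\frac12$, and for $k=2$ with $\frac13\le\lambda<\frac12$. For other parameters the balanced class is evaluated but is not compared with the other classes.

We work with a single bin. Let $h_Q(n)$ be the mean distance between $1/k$ and the mass of $n$ randomly chosen tokens. An identity involving two tokens shows that $h_Q(n)$ is convex in $n$, and that it is largest when $Q$ is as concentrated as the constraint allows (Lemma 1). The full max-min theorem is then one chain of inequalities (Theorem 1). The proof needs no optimization over permutation classes, no polytope and no enumeration of cases. Its only outside tool is Jensen's inequality.

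The argument gives two further results. The assumption that $k$ divides $m$ can be dropped (Remark 1). The approximation bound of [1, Theorem 4] improves by a factor of at least $8k$ and no longer requires de Finetti's theorem (Theorem 2).

**Related Work.** Random vocabulary partitions entered LLM watermarking through the red-green scheme [2]. Correlated channels appear in [3], and maximal couplings in [4]. Optimal watermarks under Neyman–Pearson criteria are studied in [5, 6], and optimal score functions for $\lambda\ge\frac12$ in [7]. These works optimize different objectives, and we know of no proof of Theorem 1 other than that of [1]. The model, the theorem, the worst-case distribution and the final hypergeometric count are due to [1]. The two comparisons in Lemma 1 adapt classical arguments on random sums and majorization, which are credited in Appendix A.1.

## 2 One-Shot Watermarking

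This section recalls the model of [1] and computes the detection probability for a fixed partition. All proofs are in Appendix A.

### 2.1 Problem Setting

Let $\mathcal X=[1:m]$ be the vocabulary and let $\mathcal S=[1:k]$. For a distribution $Q$ on $\mathcal X$, write $Q(D)=\sum_{x\in D}Q(x)$. A sequence $b^m\in\mathcal S^m$ partitions $\mathcal X$ into the possibly empty bins
$$D_s=\{x: b_x=s\},\qquad s\in\mathcal S .$$
It is *balanced* if every bin has $m/k$ tokens.

Alice, the watermarker, and Bob, the detector, both know $b^m$ and a uniform symbol $S\in\mathcal S$. Alice sends a token $A$, using a fair coin to choose between two hypotheses:
$$H_0: A\sim Q\text{ independently of }S,\qquad\qquad H_1: A\sim Q\text{ coupled with }S .$$
Bob declares $H_1$ exactly when $A\in D_S$. In the CC watermark, Alice uses a coupling that maximizes $\Pr(A\in D_S)$. The *detection probability* $R_d(Q,b^m)$ is the probability that Bob is correct.

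The partition is a random sequence $B^m$, independent of $S$. Let $\mathcal Q_\lambda$ be the set of distributions with $\max_xQ(x)\le\lambda$. This set is empty for $\lambda<1/m$, so we take $1/m\le\lambda\le1$ throughout. The quantity of interest is
$$R_d^\star(\lambda)\triangleq\max_{P_{B^m}}\ \min_{Q\in\mathcal Q_\lambda}\ \mathbb E\big[R_d(Q,B^m)\big].\tag{1}$$

### 2.2 Detection Under a Fixed Partition

Detection depends only on how far the bin masses are from uniform.

**Proposition 1** (cf. [1, Proposition 3]). *For every $Q$ and $b^m$,*
$$R_d(Q,b^m)=1-\frac1{2k}-\frac14\,g(Q,b^m),\qquad g(Q,b^m)\triangleq\sum_{s=1}^k\Big|Q(D_s)-\frac1k\Big| .$$

The designer therefore minimizes $\mathbb E[g(Q,B^m)]$, and the adversary maximizes it.

## 3 Optimizing the Partition

### 3.1 A Two-Token Identity

For $0\le n\le m$, define
$$h_Q(n)\triangleq\mathbb E\,\Big|Q(D)-\frac1k\Big|,\qquad D\text{ a uniformly random $n$-element subset of }\mathcal X .$$
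Rearranging the entries of $Q$ does not change $h_Q$. Let $t=\lfloor1/\lambda\rfloor$ and
$$Q^\star_\lambda\triangleq(\underbrace{\lambda,\dots,\lambda}_{t},\,1-t\lambda,\,0,\dots,0)\in\mathcal Q_\lambda,\qquad h_\star\triangleq h_{Q^\star_\lambda}.$$
If $t=m$, then $1-t\lambda=0$ and this entry is omitted.

For real $w,u,v$, the identity $|a|+|b|=\max\{|a+b|,|a-b|\}$ reads
$$|w+u|+|w+v|=\max\big\{\,|2w+u+v|,\ |u-v|\,\big\}.\tag{2}$$
Thus *moving $u$ and $v$ apart while keeping their sum fixed cannot decrease the left side.* We apply this with $u$ and $v$ the masses of two tokens.

**Lemma 1.** *Let $Q\in\mathcal Q_\lambda$.*

*(a) The function $h_Q$ is convex: $2h_Q(n)\le h_Q(n-1)+h_Q(n+1)$ for $0<n<m$.*

*(b) For $0\le n\le m$, we have $h_Q(n)\le h_\star(n)$.*

### 3.2 The Max-min Theorem

Part (a) says that the designer should use bins of equal size. Part (b) says that the adversary should answer with $Q^\star_\lambda$.

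**Theorem 1** (Optimal max-min detection, [1, Theorem 3]). *Suppose $r=m/k$ is an integer. The maximum in (1) is attained by the uniform distribution $P^\star$ on balanced sequences, and*
$$R_d^\star(\lambda)=1-\frac1{2k}-\frac k4\,h_\star(r),$$
*where*
$$h_\star(r)=\sum_{c=0}^t\frac{\binom rc\binom{m-r}{t-c}}{\binom mt}\left(\frac{r-c}{m-t}\,\Big|c\lambda+(1-t\lambda)-\frac1k\Big|+\Big(1-\frac{r-c}{m-t}\Big)\Big|c\lambda-\frac1k\Big|\right).\tag{3}$$

At the endpoint $t=m$, the two absolute values in (3) coincide, and we read $\frac{r-c}{m-t}$ as $0$.

**Remark 1** (Arbitrary vocabulary size). Extend each $h_Q$ to $[0,m]$ by linear interpolation. If $k$ does not divide $m$, let $P^\star$ be uniform on the sequences whose bins have size $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$. Since $h_Q$ is linear between these sizes, we still have $\mathbb E_{P^\star}[g(Q,B^m)]=k\,h_Q(m/k)$. The chain (5) in the proof is unchanged, so $P^\star$ is optimal and $R_d^\star(\lambda)=1-\frac1{2k}-\frac k4h_\star(m/k)$.

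### 3.3 Independent Bin Assignments

It is often more convenient to draw $B_1,\dots,B_m$ independently and uniformly. Let $\tilde R_d(\lambda)$ be the resulting worst-case detection probability over $\mathcal Q_\lambda$. The loss from this choice is a gap in Jensen's inequality, which (2) also controls.

**Theorem 2** (Cost of independent assignments). *In the setting of Theorem 1, with $m\ge2$,*
$$\tilde R_d(\lambda)=1-\frac1{2k}-\frac14\sum_{c=0}^t\binom tc\frac{(k-1)^{t-c}}{k^t}\left(\Big|c\lambda+(1-t\lambda)-\frac1k\Big|+(k-1)\Big|c\lambda-\frac1k\Big|\right),$$
*and*
$$0\le R_d^\star(\lambda)-\tilde R_d(\lambda)\le\frac{k-1}{4k}\cdot\frac{\lceil1/\lambda\rceil-1}{m-1}.$$
*The upper bound is attained for $k=2$, $\lambda=\frac12$ and every even $m$.*

The expression for $\tilde R_d$ appears in [1, Theorem 4]. There the error is bounded by $2k\lceil1/\lambda\rceil/m$, using the finite de Finetti theorem [8]. The bound above is at most $\lceil1/\lambda\rceil/(4m)$.

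## 4 Conclusion

Both sides of the max-min problem for the CC watermark are governed by one fact: making the masses of two tokens more unequal cannot bring a random bin closer, on average, to mass $1/k$. This identifies the optimal partition law and the worst token distribution for all $m$, $k$ and $\lambda$. As in Theorem 3 of [1], optimality here is over partition laws for the test $\mathbf 1\{A\in D_S\}$, and no claim is made about other detectors.

## Appendix A: Proofs of Theoretical Results

We first record where the ingredients come from. The proofs that follow do not rely on any of the cited results.

### A.1 Related Works

*Random sums.* Let $W_n$ be a sum of $n$ nonnegative i.i.d. variables and let $\psi$ be convex. Then $\mathbb E\,\psi(W_n)$ is convex in $n$. This textbook fact underlies the convex ordering of compound sums [9, 10]. Lemma 1(a) is the same argument for sampling without replacement.

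*Majorization.* The mass transfers in Lemma 1(b) are the classical ones of Muirhead, Dalton, and Hardy, Littlewood and Pólya; see [11]. They take the place of the vertex argument in [1].

*Minimax and coupling arguments.* Bounding a worst case by an average over a symmetric prior is standard in decision theory. Here it takes the place of the symmetrization in [1]. Proposition 1 is the usual maximal coupling computation.

### A.2 Proof of Proposition 1

Under $H_0$, we have $\Pr(A\in D_S)=1/k$. Under $H_1$, every coupling satisfies
$$\Pr(A\in D_S)=\sum_s\Pr(A\in D_s,\,S=s)\le\sum_s\min\Big\{Q(D_s),\frac1k\Big\}=1-\frac12\,g(Q,b^m),$$
where the last step uses $2\min\{a,b\}=a+b-|a-b|$. To attain equality, pair mass $\min\{Q(D_s),1/k\}$ from each bin $D_s$ with the symbol $s$. The remainders of the two marginals have equal total mass and may be paired arbitrarily. Hence $R_d=\frac12\big(1-\frac1k\big)+\frac12\big(1-\frac12g\big)$. $\square$

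### A.3 Proof of Lemma 1

**(a)** Draw, uniformly and without replacement, a set $D$ of $n-1$ tokens and then two more tokens $x,y$. Put $w=Q(D)-\frac1k$, $u=Q(x)$ and $v=Q(y)$. Since $|u-v|\le u+v$, identity (2) for the pairs $(u,v)$ and $(0,u+v)$ gives
$$2h_Q(n)=\mathbb E\big[|w+u|+|w+v|\big]\le\mathbb E\big[|w|+|w+u+v|\big]=h_Q(n-1)+h_Q(n+1).\tag{4}$$

**(b)** Suppose two distinct tokens satisfy $0<Q(y)\le Q(x)<\lambda$. Move mass from $y$ to $x$ until $Q(y)=0$ or $Q(x)=\lambda$. An $n$-set containing both tokens or neither keeps its mass. The other $n$-sets come in pairs $D\cup\{x\}$, $D\cup\{y\}$, and by (2) the contribution of each pair to $h_Q(n)$ does not decrease.

Each move reduces the number of entries in $(0,\lambda)$, so we may repeat until at most one is left. The distribution is then a rearrangement of $Q^\star_\lambda$. $\square$

### A.4 Proof of Theorem 1

Let $P$ be any law of $B^m$, and let $\sigma$ be an independent uniform permutation of $\mathcal X$. Then
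$$\max_{Q\in\mathcal Q_\lambda}\mathbb E_P\,g(Q,B^m)\ \ge\ \mathbb E\,g(Q^\star_\lambda\circ\sigma,B^m)\ \overset{\text{(i)}}{=}\ \mathbb E_P\sum_{s=1}^kh_\star(|D_s|)\ \overset{\text{(ii)}}{\ge}\ k\,h_\star(r)\ \overset{\text{(iii)}}{=}\ \max_{Q\in\mathcal Q_\lambda}\mathbb E_{P^\star}\,g(Q,B^m).\tag{5}$$
The first step bounds a maximum by an average. The others hold for the following reasons.

- **(i)** Given $B^m$, each $\sigma(D_s)$ is a uniformly random set of size $|D_s|$.
- **(ii)** The $k$ bin sizes have mean $r$, so Lemma 1(a) and Jensen's inequality apply.
- **(iii)** Under $P^\star$ each bin is a uniformly random $r$-set, so $\mathbb E_{P^\star}\,g(Q,B^m)=k\,h_Q(r)$. By Lemma 1(b), this is largest at $Q^\star_\lambda$.

By Proposition 1, the chain (5) says that $P^\star$ is optimal and that $R_d^\star(\lambda)=1-\frac1{2k}-\frac k4h_\star(r)$.

To read off (3), fix an $r$-set and arrange the entries of $Q^\star_\lambda$ at random. The set receives exactly $c$ of the $t$ entries equal to $\lambda$ with probability $\binom rc\binom{m-r}{t-c}/\binom mt$. It then has $r-c$ of the $m-t$ unfilled positions, so it receives the entry $1-t\lambda$ with conditional probability $\frac{r-c}{m-t}$. $\square$

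### A.5 Proof of Theorem 2

With independent assignments, a bin has size $N\sim\mathsf{Bin}(m,1/k)$ and is uniform given its size. Hence $\mathbb E\,g(Q,B^m)=k\,\mathbb E\,h_Q(N)$, which is largest at $Q^\star_\lambda$ by Lemma 1(b). The bin contains a $\mathsf{Bin}(t,1/k)$ number of the entries equal to $\lambda$. Independently, it contains the entry $1-t\lambda$ with probability $1/k$. This gives the formula for $\tilde R_d(\lambda)$. By Theorem 1,
$$R_d^\star(\lambda)-\tilde R_d(\lambda)=\frac k4\big(\mathbb E\,h_\star(N)-h_\star(r)\big).\tag{6}$$

Take $Q=Q^\star_\lambda$ in (4). By (2), the difference between its two sides is at most
$$\mathbb E\big[u+v-|u-v|\big]=2\,\mathbb E\min\{u,v\}\le2\,\mathbb E\big[u\,\mathbf 1\{v>0\}\big]=2\kappa,\qquad\kappa\triangleq\frac{\lceil1/\lambda\rceil-1}{m(m-1)} .$$
The last equality holds because $\mathbb E\,u=1/m$ and $Q^\star_\lambda$ has $\lceil1/\lambda\rceil$ positive entries. Thus both $h_\star(n)$ and $\kappa n^2-h_\star(n)$ are convex in $n$. Since $\mathbb EN=r$, Jensen's inequality applied to each gives
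$$0\le\mathbb E\,h_\star(N)-h_\star(r)\le\kappa\operatorname{Var}(N)=\kappa\,\frac{m(k-1)}{k^2}.$$
Substituting into (6) proves the bounds.

Finally, let $k=2$ and $\lambda=\frac12$. Then $g(Q^\star_\lambda,B^m)=\mathbf 1\{B_1=B_2\}$, whose mean is $\frac12$ under independent assignments and $\frac{m-2}{2(m-1)}$ under $P^\star$. The loss is $\frac1{8(m-1)}$, which equals the upper bound. $\square$
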